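\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\oG}{\overline{G}}
\newcommand{\oX}{\overline{X}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\Lk}{\textup{(L$_\kappa$)}}
\newcommand{\Hk}{\textup{(H$_\kappa$)}}

\title{Optimal Online Tail Decay of Nonlinear SGD:\\ Step-size Design and the Price of Bounded Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
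We determine how fast the failure probability of nonlinear stochastic gradient descent (sign, clipped, normalized or quantized SGD) can decay in the online setting, when the step-size schedule is chosen in the best possible way. The cost is smooth and strongly convex, and the noise is symmetric. For the last iterate, the optimal large deviation decay rate over all deterministic schedules is
\[
t\,\exp\Big(-(1+o(1))\sqrt{\tfrac{2\log\rho}{1+\kappa}\,\log t}\,\Big).
\]
Here $\kappa$ is the tail order of the noise ($0$ for power laws, $2$ for Gaussian noise), and $\rho-1$ is the length of the longest steepest descent curve of the cost rescaled at infinity. The constant is exact when the rescaled cost and its descent curves are unique, and is bounded above and below in general. In dimension one, and for ridge-regularized Lipschitz losses in any dimension, $\rho=2$, so the optimal rate under power-law noise is $t\,2^{-(1+o(1))\sqrt{2\log_2 t}}$. It is attained by a schedule of the form $e^{b\sqrt{\log t}}/t$. We also find the optimal rate of the time-averaged error, which is \emph{slower} than that of the last iterate exactly when $\kappa<\sqrt3/2$. Finally, the last iterate can have exponentially decaying tails only if the noise has doubly exponential tails, whereas the median of the iterates has them with no tail condition on the noise.
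\end{abstract}

\section{Introduction}

Consider minimizing a smooth, strongly convex cost $f:\R^d\to\R$ from a stream of noisy gradients. A standard response to heavy-tailed noise is to pass every gradient through a bounded map $\Psi$, such as sign, clipping or normalization. This gives \emph{nonlinear SGD},
\begin{equation}\label{eq:update}
x_{t+1}=x_t-\eta_t\Psi\big(\nabla f(x_t)+z_t\big),
\end{equation}
where $z_t$ is the noise and $\eta_t$ is the step-size. In the online setting, one sequence $\{\eta_t\}$ has to serve all times $t$.

Armacki, Yu, Bajovi\'c, Jakoveti\'c and Kar \cite{source} study the large deviations of \eqref{eq:update} under symmetric noise. For $\eta_t=a/(t+1)^\delta$, they bound the probability that the Polyak--Ruppert average misses the minimizer by a fixed amount by $e^{-cn_t}$. Their best decay rate is $n_t=\sqrt t/\log t$, obtained at $\delta=3/4$. They leave open both the last iterate and whether $n_t=t$ is possible. We ask the design question behind these problems: \emph{what is the fastest tail decay that any step-size schedule can produce?}

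The answer is not found among polynomial schedules. For each $\delta<1$ the last iterate has decay rate $t^\delta$. At $\delta=1$, however, the rate drops to at most $t^{1/2+o(1)}$, however large $a$ is, and even for Gaussian noise (Theorem \ref{thm:poly}). We show that the optimal schedule lies between $1/t$ and all the $1/t^\delta$, and we identify its rate. Table \ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\caption{Decay rates $n_t$ of online nonlinear SGD for strongly convex costs. Factors $1+o(1)$ in the exponents are omitted. Optimality is over schedules, for noise of order $\kappa$ and costs with $\rho^-=\rho^+=\rho$, see Section \ref{sec:main}.}
\label{tab}
\begin{tabular}{llll}
\toprule
Work & Metric & Decay rate & Lower bound\\
\midrule
\cite{source} & Polyak--Ruppert average & $\sqrt t/\log t$ & none\\
\cite{unified} & last iterate & $t^\zeta$, $\zeta<1$ & none\\
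\midrule
Theorem \ref{thm:last} & last iterate & $t\,e^{-\sqrt{2\log\rho\,\log t/(1+\kappa)}}$ & matching\\
Theorem \ref{thm:avg} & averaged error, $\kappa<1$ & $t\,e^{-\sqrt{8(1-\kappa)\log\rho\,\log t}}$ & matching\\
Theorem \ref{thm:avg} & Polyak--Ruppert average, $\kappa<1$ & $t\,e^{-\sqrt{8(1-\kappa)\log\rho\,\log t}}$ & matching if $d=1$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Literature review} We first review tail bounds for SGD-type methods, and then related work on stochastic approximation.

\paragraph{Tail bounds for SGD} The framework \eqref{eq:update} with symmetric noise goes back to Polyak and Tsypkin \cite{polyak}, and is developed in \cite{jakovetic,unified,source,sharp}. For strongly convex costs, the high-probability bound of \cite{unified} gives the last iterate a decay rate $t^\zeta$, with a problem-dependent $\zeta<1$. For non-convex costs with bounded gradients, \cite{tight} obtains rates up to $t/\log t$ for the best iterate of vanilla and clipped SGD, with a lower bound at rate $t$. Linear SGD with light-tailed noise and $\eta_t=a/t$ has decay rate $t$ on strongly convex costs \cite{bajovic}. Van Parys \cite{parys} treats the failure exponent as a design objective and finds its optimal value, which is linear in the horizon. That work concerns convex Lipschitz costs, sub-Gaussian noise and a known horizon. The effect of an unknown horizon on the \emph{size} of the last-iterate error is studied in \cite{jain,kornowski,peng}. We fix the size of the error and study its probability.

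\paragraph{Stochastic approximation} Large deviations of the scalar Robbins--Monro process with step-sizes of order $1/t$ were studied by Woodroofe \cite{woodroofe} and by Koml\'os and R\'ev\'esz \cite{komlos}. To our knowledge, the observation that a bounded regression function can make the decay slower than exponential originates in \cite{komlos}. Tail bounds for averaged recursive quantile estimators, which are sign-type recursions, are given in \cite{chen}. Long excursions are known to slow the tail decay of time averages of reflected random walks \cite{duffy}. We know of no earlier work that optimizes the decay rate of \eqref{eq:update} over all schedules.

\paragraph{Contributions} We prove the following.
\begin{enumerate}
\item We find the optimal decay rate of the last iterate (Theorem \ref{thm:last}). The upper bound raises the known rates to $t^{1-o(1)}$, with no moment assumption. The lower bound holds for each individual cost, nonlinearity, initialization and error threshold, and for every schedule, monotone or not.
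\item We find the optimal decay rate of the averaged error, and in dimension one that of the Polyak--Ruppert average (Theorem \ref{thm:avg}). Under power-law noise, averaging \emph{squares} the factor by which the rate falls short of $t$.
\item We show that doubly exponential noise tails are the threshold for exponential decay of the last iterate (Theorem \ref{thm:exp}). The median of the iterates has exponential decay without any tail condition (Theorem \ref{thm:poly}).
\end{enumerate}

\paragraph{Technical challenges} Let $N_t=\sum_{k<t}\eta_k$, and consider power-law noise. A run can fail in two ways. The noise can push the last $1/\eta_t$ or so steps in the wrong direction. Or it can push the \emph{first} $s$ steps, which moves the iterate to distance $N_s$. Since the updates are bounded, the iterate is then still far away as long as $N_t<\rho N_s$. The first failure calls for small steps, and the second for quick growth of $N_t$. Write $\log N_t=h(\log t)$. Heuristically, the two failures have decay rates $te^{-h}$ and $te^{-(\log\rho)/h'}$, and these agree for $h(u)=\sqrt{2u\log\rho}$. The work lies in proving this trade-off for irregular schedules, in showing that no other failure is more likely, and in identifying $\rho$ for a black-box nonlinearity in $\R^d$.

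\paragraph{Paper organization} Section \ref{sec:prelim} defines the performance measure and Section \ref{sec:framework} the method. Section \ref{sec:main} states the results and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the natural logarithm, $u_\pm=\max\{\pm u,0\}$, and $\ind$ for an indicator. Asymptotic notation may hide dependence on the cost, nonlinearity, noise, initialization, threshold and schedule.

\section{Preliminaries}\label{sec:prelim}

Let $x^\star$ be the minimizer of $f$. We consider the error of the last iterate, the averaged error, and the error of the Polyak--Ruppert average,
\[
X_t=\|x_t-x^\star\|,\qquad \oX_t=\frac1t\sum_{k=1}^tX_k,\qquad \hX_t=\Big\|\frac1t\sum_{k=1}^tx_k-x^\star\Big\|.
\]
Note that $\hX_t\le\oX_t$, and that $\oX_t$ is the mean error of a run stopped at a uniformly chosen time. A sequence $Y=\{Y_t\}$ has \emph{decay rate} $n_t$ at threshold $\theta>0$ if $\limsup_{t\to\infty}n_t^{-1}\log\Prob(Y_t>\theta)<0$. The next definition measures how far the decay rate falls short of $t$.

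\begin{definition}
The \emph{penalty} of $Y$ at threshold $\theta>0$ is
\[
\pi_\theta(Y)=\inf\Big\{c>0:\ \Prob(Y_t>\theta)\le\exp\big(-te^{-c\sqrt{\log t}}\big)\text{ for all large }t\Big\},
\]
where $\inf\emptyset=\infty$.
\end{definition}

Decay rates $t$ and $t/\log^p t$ give penalty zero. A failure probability of at least $\exp(-t^\zeta)$, with $\zeta<1$, gives infinite penalty. A lower bound on the penalty means that any faster decay is violated at infinitely many times.

\section{Nonlinear SGD Framework}\label{sec:framework}

The method is \eqref{eq:update}, started from an arbitrary deterministic $x_1\in\R^d$. A \emph{schedule} is any deterministic sequence $\eta_t>0$ with $N_t=\sum_{k<t}\eta_k\to\infty$. Without the last condition the iterates cannot reach a distant minimizer.

\begin{assump}\label{as:nonlin}
There is an odd, non-decreasing, bounded $\calN:\R\to\R$, positive on $(0,\infty)$, such that either $[\Psi(g)]_i=\calN(g_i)$ for all $i$ (\emph{component-wise}), or $\Psi(g)=\calN(\|g\|)g/\|g\|$ with $\Psi(0)=0$ (\emph{joint}).
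\end{assump}

This class contains that of \cite{source}. Let $C=\sup\calN$. We attach to $\Psi$ a norm $\|\cdot\|_\Psi$ and its dual norm $\|\cdot\|_*$:
\[
(\|x\|_\Psi,\ \|g\|_*)=\begin{cases}(\|x\|_\infty/C,\ C\|g\|_1),&\Psi\text{ component-wise},\\ (\|x\|/C,\ C\|g\|),&\Psi\text{ joint}.\end{cases}
\]
Then $\|\Psi(g)\|_\Psi\le1$, so $\|x_t-x_s\|_\Psi\le N_t-N_s$ for $s\le t$.

\section{Main Results}\label{sec:main}

Subsection \ref{sub:as} states the assumptions and defines $\kappa$ and $\rho$. Subsection \ref{sub:res} gives the guarantees.

\subsection{Assumptions}\label{sub:as}

\begin{assump}\label{as:cost}
The cost $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz.
\end{assump}

\begin{assump}\label{as:noise}
The $z_t$ are independent copies of a random vector $z$, whose density is even and is positive near the origin.
\end{assump}

These are the conditions used in \cite{source} for strongly convex costs. We describe the tails of the noise by two non-decreasing functions with values in $[0,\infty]$,
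\[
G(r)=-\log\Prob(\|z\|>r),\qquad \oG(r)=-\log\inf_{\|u\|\le r}\Prob(\|z-u\|\le1).
\]
They satisfy $G(r)\le\oG(r+2)$ and $G(r)\to\infty$. For $\kappa\in[0,\infty)$, consider the lightness and heaviness conditions
\[
\Lk\quad\liminf_{r\to\infty}\frac{\log G(r)}{\log r}\ge\kappa,
\qquad\qquad
\Hk\quad\limsup_{r\to\infty}\frac{\log\oG(r)}{\log r}\le\kappa .
\]
The noise has \emph{order} $\kappa$ if both hold.

\begin{remark}
Condition \textup{(L$_0$)} always holds. A density bounded below by a multiple of a negative power of $1+\|z\|$ has order $0$. This covers Cauchy and Student noise, and Example 1 of \cite{source}. A density proportional to $e^{-\|z\|^\kappa}$, $\kappa>0$, has order $\kappa$.
\end{remark}

The cost enters our results only through its shape at infinity. Let $f_R(y)=R^{-2}(f(x^\star+Ry)-f(x^\star))$. Each $f_R$ satisfies Assumption \ref{as:cost} and has minimum value $0$ at the origin. By the Arzel\`a--Ascoli theorem, every sequence $R_n\to\infty$ has a subsequence along which $f_{R_n}$ and $\nabla f_{R_n}$ converge locally uniformly. Let $\calS$ be the set of the limits $F$ so obtained.

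\begin{definition}
A \emph{descent curve} of $F\in\calS$ is a curve $y:[0,\infty)\to\R^d$ which is $1$-Lipschitz for $\|\cdot\|_\Psi$ and satisfies $\frac{d}{d\tau}F(y(\tau))=-\|\nabla F(y(\tau))\|_*$ almost everywhere. Its \emph{length} is $T(y)=\inf\{\tau:y(\tau)=0\}$. The \emph{return ratios} of $f$ are
\[
\rho^-=1+\inf_{F\in\calS}\ \sup_{\|v\|_\Psi\le1}\ \inf_{y}T(y),\qquad
\rho^+=1+\sup_{F\in\calS}\ \sup_{\|v\|_\Psi\le1}\ \sup_{y}T(y),
\]
where $y$ ranges over the descent curves of $F$ with $y(0)=v$.
\end{definition}

A return ratio is the length of a round trip, which goes straight out to distance one and comes back by steepest descent.

\subsection{Guarantees}\label{sub:res}

We first show that the return ratios are finite, and that they coincide in the usual examples.

\begin{lemma}\label{lm:rho}
Let Assumptions \ref{as:nonlin} and \ref{as:cost} hold.
\begin{enumerate}
\item We have $2\le\rho^-\le\rho^+\le1+\sqrt{dL/\mu}$.
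\item If $f_R\to F$ as $R\to\infty$, and either $\Psi$ is joint or $F$ is quadratic, then $\rho^-=\rho^+$.
\item We have $\rho^-=\rho^+=2$ in each of the following cases: $d=1$; $f$ is separable and $\Psi$ is component-wise; $f(x)=f_0(x)+\frac\lambda2\|x\|^2$ with $f_0$ Lipschitz.
\end{enumerate}
\end{lemma}

For a joint $\Psi$ and a non-isotropic quadratic cost, some descent curves are not straight, and the common value exceeds $2$. Our upper bounds use the schedule
\begin{equation}\label{eq:schedule}
\eta_t=\frac at\,e^{b\sqrt{\log t}},\qquad a,b>0.
\end{equation}
The main result concerns the last iterate.

\begin{theorem}\label{thm:last}
Let Assumptions \ref{as:nonlin}--\ref{as:noise} hold, and let $\kappa\ge0$ and $\theta>0$.
\begin{enumerate}
\item If \Hk{} holds, then every schedule satisfies
\[
\pi_\theta(X)\ge\sqrt{\frac{2\log\rho^-}{1+\kappa}}.
\]
\item If \Lk{} holds, then the schedule \eqref{eq:schedule} satisfies
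\[
\pi_\theta(X)\le\max\Big\{b,\ \frac{2\log\rho^+}{b}-\kappa b\Big\}.
\]
For $b=\sqrt{2\log\rho^+/(1+\kappa)}$, the right-hand side equals $b$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let Assumptions \ref{as:nonlin}--\ref{as:noise} hold, let the noise have order $\kappa$, and let $\rho^-=\rho^+=\rho$. The minimum of $\pi_\theta(X)$ over all schedules is $\sqrt{2\log\rho/(1+\kappa)}$, and one schedule attains it for all $\theta$ and $x_1$.
\end{corollary}

\begin{remark}
Every choice of $a,b$ gives a decay rate $te^{-\bigO(\sqrt{\log t})}$, for all noises allowed by Assumption \ref{as:noise}. If $\rho=2$ and $\kappa=0$, the schedule $\eta_t=2^{\sqrt{2\log_2t}}/t$ is optimal, and
\[
\Prob(X_t>\theta)\le\exp\Big(-t\,2^{-(1+o(1))\sqrt{2\log_2t}}\Big).
\]
Neither this schedule nor the constant in its rate depends on $d$, $\mu$, $L$, $\Psi$ or the moments of the noise.
\end{remark}

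\begin{remark}
The penalty is a cost of working online. If the horizon $T$ is known, the constant step-size $a/T$, with $a$ large in terms of the problem and $\theta$, gives failure probability at most $e^{-cT}$ at time $T$, for large $T$. This is Lemma \ref{lm:local} with $m=1$.
\end{remark}

We next turn to averaging.

\begin{theorem}\label{thm:avg}
Let Assumptions \ref{as:nonlin}--\ref{as:noise} hold, and let $\kappa\in[0,1)$ and $\theta>0$.
\begin{enumerate}
\item If \Hk{} holds, then every bounded schedule satisfies $\pi_\theta(\oX)\ge\sqrt{8(1-\kappa)\log\rho^-}$. If $d=1$, the same bound holds for $\pi_\theta(\hX)$.
\item If \Lk{} holds, then the schedule \eqref{eq:schedule} satisfies
\[
\pi_\theta(\hX)\le\pi_\theta(\oX)\le(1-\kappa)b+\frac{2\log\rho^+}{b}.
\]
For $b=\sqrt{2\log\rho^+/(1-\kappa)}$, the right-hand side equals $\sqrt{8(1-\kappa)\log\rho^+}$.
\end{enumerate}
\end{theorem}

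\begin{remark}
If the noise has order at least $1$, part 2 applies with every $\kappa<1$. Hence, in the setting of Corollary \ref{cor}, the infimum of $\pi_\theta(\oX)$ over bounded schedules is $\sqrt{8(1-\kappa)_+\log\rho}$. This exceeds the optimal penalty of the last iterate exactly when $\kappa<\sqrt3/2$, and is twice as large when $\kappa=0$.
\end{remark}

\begin{remark}
The lower bound for $\hX$ extends to separable costs with component-wise $\Psi$, since each coordinate is then a scalar run. We do not prove it for general costs in $d\ge2$, where errors in different directions could cancel in the average.
\end{remark}

By Theorem \ref{thm:last}, Gaussian noise is already too heavy for exponential decay, although linear SGD achieves it under such noise \cite{bajovic}. The next result locates the threshold.

\begin{theorem}\label{thm:exp}
Let Assumptions \ref{as:nonlin}--\ref{as:noise} hold.
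\begin{enumerate}
\item If $X$ has decay rate $t$ for some schedule and some threshold, then $\liminf_{r\to\infty}r^{-1}\log\oG(r)>0$.
\item If $\liminf_{r\to\infty}r^{-1}\log G(r)>0$, then for all large $a$ the schedule $\eta_t=a/t$ gives $X$ decay rate $t$ at every threshold.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose the density is $p(\|z\|)$, with $p$ non-increasing. Then $p(r+1)=\bigO(e^{-\oG(r)})$, and integrating shows that the two conditions are equivalent. Exponential decay is then possible if and only if $\Prob(\|z\|>r)\le\exp(-e^{\nu r})$ for some $\nu>0$ and all large $r$.
\end{remark}

Finally, we return to the polynomial schedules of \cite{source}. The third part below applies the median trick of \cite{nemirovski} along a single trajectory.

\begin{theorem}\label{thm:poly}
Let Assumptions \ref{as:nonlin}--\ref{as:noise} hold, and let $\eta_t=a/(t+1)^\delta$, $a>0$ and $\theta>0$.
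\begin{enumerate}
\item If $\delta\in(0,1)$, then $X$ has decay rate $t^\delta$. If $\oG$ is finite, it has no non-decreasing decay rate $n_t$ with $n_t/t^\delta\to\infty$.
\item If $\delta=1$ and \Hk{} holds for some $\kappa$, then $\Prob(X_t>\theta)\ge\exp(-t^{1/\rho^-+o(1)})$.
\item If $\delta\in(0,1)$ and $\widetilde x_t$ is a coordinate-wise median of $x_1,\dots,x_t$, then $\|\widetilde x_t-x^\star\|$ has decay rate $t$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:conc}

A bounded nonlinearity limits the damage done by a single gradient, but it also limits the speed of recovery. In the online setting these two effects cost the last iterate a factor $e^{\Theta(\sqrt{\log t})}$ in the decay rate, for noise of any finite order. We identified the constant in this exponent and the schedules that attain it, both for the last iterate and for the averaged error. Our lower bounds concern deterministic schedules and the unconstrained recursion \eqref{eq:update}. They do not cover data-dependent step-sizes or projection onto a known bounded set. The lower-order terms, and the Polyak--Ruppert lower bound in general dimension, remain open.

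\begin{thebibliography}{99}\small
\bibitem{source} A. Armacki, S. Yu, D. Bajovi\'c, D. Jakoveti\'c, S. Kar. Large deviation upper bounds and improved MSE rates of nonlinear SGD: heavy-tailed noise and power of symmetry. arXiv preprint, 2024.
\bibitem{unified} A. Armacki, S. Yu, P. Sharma, G. Joshi, D. Bajovi\'c, D. Jakoveti\'c, S. Kar. Nonlinear stochastic gradient descent and heavy-tailed noise: a unified framework and high-probability guarantees. arXiv:2410.13954.
\bibitem{sharp} A. Armacki, D. Bajovi\'c, D. Jakoveti\'c, S. Kar. Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization. arXiv:2507.09093.
\bibitem{tight} A. Armacki, D. Bajovi\'c, D. Jakoveti\'c, S. Kar, A. H. Sayed. Tight long-term tail decay of (clipped) SGD in non-convex optimization. arXiv:2602.05657.
\bibitem{aubin} J.-P. Aubin, A. Cellina. \emph{Differential Inclusions}. Springer, 1984.
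\bibitem{bajovic} D. Bajovi\'c, D. Jakoveti\'c, S. Kar. Large deviations rates for stochastic gradient descent with strongly convex functions. AISTATS, 2023.
\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1956.
\bibitem{borkar} V. S. Borkar, S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \emph{SIAM J. Control Optim.} 38, 2000.
\bibitem{chen} L. Chen, G. Keilbar, W. B. Wu. Recursive quantile estimation: non-asymptotic confidence bounds. \emph{J. Mach. Learn. Res.} 24(91), 2023.
\bibitem{dai} J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.} 5, 1995.
\bibitem{duffy} K. R. Duffy, S. P. Meyn. Most likely paths to error when estimating the mean of a reflected random walk. \emph{Performance Evaluation} 67, 2010.
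\bibitem{gupta} C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{hajek} B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.} 14, 1982.
\bibitem{jain} P. Jain, D. Nagaraj, P. Netrapalli. Making the last iterate of SGD information theoretically optimal. COLT, 2019.
\bibitem{jakovetic} D. Jakoveti\'c, D. Bajovi\'c, A. K. Sahu, S. Kar, N. Milo\v sevi\'c, D. Stamenkovi\'c. Nonlinear gradient mappings and stochastic optimization: a general framework with applications to heavy-tail noise. \emph{SIAM J. Optim.} 33, 2023.
\bibitem{komlos} J. Koml\'os, P. R\'ev\'esz. On the rate of convergence of the Robbins--Monro method. \emph{Z. Wahrsch. Verw. Gebiete} 25, 39--47, 1972.
\bibitem{kornowski} G. Kornowski, O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.
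\bibitem{nemirovski} A. S. Nemirovski, D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{parys} B. P. G. van Parys. A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425.
\bibitem{peng} Y. Peng, Z. Tang, W. Jia. The cost of an unknown horizon for the last iterate of clipped SGD under heavy-tailed noise. arXiv:2610.33381.
\bibitem{polyak} B. T. Polyak, Ya. Z. Tsypkin. Adaptive estimation algorithms: convergence, optimality, stability. \emph{Autom. Remote Control} 40, 1979.
\bibitem{woodroofe} M. Woodroofe. Normal approximation and large deviations for the Robbins--Monro process. \emph{Z. Wahrsch. Verw. Gebiete} 21, 329--338, 1972.
\end{thebibliography}

\appendix

\section{Introduction}

The Appendix proves all the results of Section \ref{sec:main}. Throughout, we translate so that $x^\star=0$ and $f(0)=0$. We write $\E_k$ for the expectation given $z_1,\dots,z_{k-1}$, and set
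\[
g_k=\nabla f(x_k),\quad \Psi_k=\Psi(g_k+z_k),\quad V_k=\sqrt{f(x_k)},\quad \xi_k=\frac{V_{k+1}-V_k}{\eta_k},\quad B=C\sqrt{dL/2}.
\]
Assumption \ref{as:cost} gives $\sqrt{\mu/2}\,\|x_k\|\le V_k\le\sqrt{L/2}\,\|x_k\|$ and $\sqrt{2\mu}\,V_k\le\|g_k\|\le\sqrt{2L}\,V_k$. It therefore suffices to prove the upper bounds for $V_k$, at all thresholds. The function $\sqrt f$ is $\sqrt{L/2}$-Lipschitz and $\|\Psi_k\|\le C\sqrt d$, so $|\xi_k|\le B$ and $V_k\le V_1+BN_k$. Smoothness, followed by concavity of the square root, gives
\begin{equation}\label{eq:smooth}
V_{k+1}^2\le V_k^2-\eta_k\langle g_k,\Psi_k\rangle+B^2\eta_k^2,
\qquad
\xi_k\le\frac{B^2\eta_k-\langle g_k,\Psi_k\rangle}{2V_k}\quad\text{if }V_k>0.
\end{equation}

\section{Missing Proofs}

Subsection \ref{sub:update} collects estimates on the update. The remaining subsections prove Lemma \ref{lm:rho} and Theorems \ref{thm:last}--\ref{thm:poly}, in that order.

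\subsection{Properties of the update}\label{sub:update}

The second part of the next lemma is a qualitative form of \cite[Lemma 1]{source}.

\begin{lemma}\label{lm:psi}
Let $\Phi(g)=\E\Psi(g+z)$.
\begin{enumerate}
\item For each $\iota\in(0,1)$ there is $M_\iota$ such that $\langle\Psi(g+u),g\rangle\ge(1-\iota)\|g\|_*-2\|u\|_*-M_\iota$ for all $g,u\in\R^d$.
\item For each $r>0$, we have $\inf_{\|g\|\ge r}\langle\Phi(g),g\rangle/\|g\|_*>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $q>0$ with $\calN(q)\ge(1-\iota)C$. Then $s\calN(s)\ge(1-\iota)C|s|-Cq$ for all real $s$. Hence $\langle\Psi(g+u),g+u\rangle\ge(1-\iota)\|g+u\|_*-dCq$. Part 1 follows, since $\langle\Psi(g+u),u\rangle\le\|u\|_*$.

The map $\Psi$ is odd. It is also monotone, being a subgradient of the convex function $\sum_i\int_0^{g_i}\calN$ or $\int_0^{\|g\|}\calN$. By symmetry of $z$,
\[
2\langle\Phi(g),g\rangle=\E\langle\Psi(g+z)+\Psi(g-z),g\rangle=\E\langle\Psi(z+g)-\Psi(z-g),g\rangle .
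\]
The last form shows that the integrand is non-negative. The middle form shows that it is positive for $g\ne0$ and all small $z$. Thus $\langle\Phi(g),g\rangle/\|g\|_*>0$ for $g\neq0$. This ratio is continuous, because $\Phi$ is the convolution of a bounded function with a density. By part 1 and bounded convergence, it tends to $1$ as $\|g\|\to\infty$. This proves part 2.
\end{proof}

Let $\gamma_0=\frac C4\sqrt{\mu/2}$, so that $\gamma_0\le B$. Part 1 with $\iota=1/2$ gives a constant $M_0$ with
\begin{equation}\label{eq:pathdrift}
\langle g_k,\Psi_k\rangle\ge4\gamma_0V_k-M_0(1+\|z_k\|).
\end{equation}
By part 2, $\E_k\langle g_k,\Psi_k\rangle\ge0$, and for each $r>0$ there is $\gamma=\gamma(r)\in(0,\gamma_0]$ with
\begin{equation}\label{eq:meandrift}
\E_k\langle g_k,\Psi_k\rangle\ge6\gamma V_k\quad\text{if }V_k\ge r.
\end{equation}
Put $c_r=\min\{\gamma r/B^2,\,r/(2B)\}$. By \eqref{eq:smooth} and \eqref{eq:meandrift},
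\begin{equation}\label{eq:xidrift}
\E_k\xi_k\le-2\gamma\quad\text{if }V_k\ge r\text{ and }\eta_k\le c_r.
\end{equation}
The next lemma is a drift estimate in the manner of \cite{hajek}.

\begin{lemma}\label{lm:local}
Let $r>0$, $m<t$, and $\eta_k\le\bar\eta\le c_r$ for $m\le k<t$. Then
\[
\Prob\big(V_t>2r,\ V_m\le\gamma(N_t-N_m)\big)\le t\,e^{-c_r/\bar\eta}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=2\gamma/(B^2\bar\eta)$. If $V_k\ge r$, then \eqref{eq:xidrift} and Hoeffding's lemma give
\[
\E_ke^{\lambda\eta_k(\xi_k+\gamma)}\le e^{-\lambda\eta_k\gamma+\lambda^2\eta_k^2B^2/2}\le1.
\]
So $Y_j=\sum_{k=j}^{t-1}\eta_k(\xi_k+\gamma)\ind\{V_k\ge r\}$ satisfies $\Prob(Y_j\ge r/2)\le e^{-\lambda r/2}\le e^{-c_r/\bar\eta}$ for $m\le j\le t$.

On the event in the statement, let $j\ge m$ be the least index such that $V_j,\dots,V_t\ge r$. Then $Y_j=V_t-V_j+\gamma(N_t-N_j)$. If $j=m$, this exceeds $2r$. If $j>m$, then $V_j\le r+B\bar\eta\le3r/2$, so $Y_j\ge r/2$. A union bound over $j$ completes the proof.
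\end{proof}

Far from the minimizer, only steps with large noise can increase $V_k$.

\begin{lemma}\label{lm:far}
There is $M_1$, depending only on $f$ and $\Psi$, with the following property. Let $h\ge1$, $m<t$, and $\eta_k\le\bar\eta\le h$ for $m\le k<t$. For $m\le j\le t$, put
\[
W_j=\sum_{k=j}^{t-1}\eta_k\ind\{\|z_k\|>h\},\qquad S_j=2BW_j-\gamma_0(N_t-N_j).
\]
Then, for all $y>0$,
\begin{gather}
V_t\le\max\Big\{V_m+S_m,\ M_1h+\max_{m<j\le t}S_j\Big\},\label{eq:exit}\\
\Prob(W_j\ge y)\le\exp\Big(-\frac{yG(h)-(N_t-N_j)}{\bar\eta}\Big).\label{eq:chernoff}
\end{gather}
\end{lemma}

\begin{proof}
Let $M'=(B^2+2M_0)/(2\gamma_0)$ and $M_1=M'+B$. If $V_k\ge M'h$, then \eqref{eq:smooth}, \eqref{eq:pathdrift} and $|\xi_k|\le B$ give $\xi_k\le-\gamma_0+2B\,\ind\{\|z_k\|>h\}$. Let $j\in[m,t]$ be the least index such that $V_k\ge M'h$ for all $j\le k<t$. Then $V_t\le V_j+S_j$, and either $j=m$ or $V_j\le M_1h$. This is \eqref{eq:exit}.

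If $G(h)=\infty$, then $W_j=0$ almost surely. Otherwise let $\lambda=G(h)/\bar\eta$. By convexity of the exponential,
\[
\E e^{\lambda\eta_k\ind\{\|z_k\|>h\}}=1+e^{-G(h)}\big(e^{G(h)\eta_k/\bar\eta}-1\big)\le1+\eta_k/\bar\eta\le e^{\eta_k/\bar\eta}.
\]
Independence and Markov's inequality give \eqref{eq:chernoff}.
\end{proof}

\subsection{Proof of Lemma \ref{lm:rho}}

\begin{proof}
The subdifferential of $\|\cdot\|_*$ at $g$ is $\{v:\|v\|_\Psi\le1,\ \langle v,g\rangle=\|g\|_*\}$. Descent curves are therefore exactly the solutions of $-\dot y\in\partial\|\cdot\|_*(\nabla F(y))$. A differential inclusion with a bounded, upper semi-continuous right-hand side, whose values are non-empty, compact and convex, has a global solution from every point \cite[Chapter 2]{aubin}. So descent curves exist from every point. As $F(y)$ is non-increasing, they stay at $0$ once they reach it.

\emph{Part 1.} Existence gives $\rho^-\le\rho^+$. Since $T(y)\ge\|y(0)\|_\Psi$, we have $\rho^-\ge2$. For the upper bound we use the standard path length argument, see \cite{gupta}. While $y\ne0$,
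\[
\frac{d}{d\tau}\sqrt{F(y)}=-\frac{\|\nabla F(y)\|_*}{2\sqrt{F(y)}}\le-C\sqrt{\mu/2}.
\]
If $\|y(0)\|_\Psi\le1$, then $\sqrt{F(y(0))}\le C\sqrt{dL/2}$, so $T(y)\le\sqrt{dL/\mu}$.

\emph{Part 2.} Here $\calS=\{F\}$, so it suffices to show that a descent curve is determined by its starting point. For joint $\Psi$ it solves $\dot y=-C\nabla F(y)/\|\nabla F(y)\|$, whose right-hand side is locally Lipschitz away from $0$. For $F(y)=\frac12\langle Qy,y\rangle$, monotonicity of the subdifferential gives $\frac d{d\tau}\langle Q(y-y'),y-y'\rangle\le0$ for any two descent curves $y,y'$.

\emph{Part 3.} Suppose $F$ is separable and $\Psi$ is component-wise. Then $\dot y_i=-C\operatorname{sign}(y_i)$ almost everywhere on $\{y_i\neq0\}$, so $T(y)=\|y(0)\|_\Psi$. This covers the first two cases. In the third case $\calS=\{\frac\lambda2\|\cdot\|^2\}$. This function is separable, and its descent curves for joint $\Psi$ are radial.
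\end{proof}

\subsection{Proof of Theorem \ref{thm:last}}

We need four intermediate results. The first is deterministic and compares the iterates with descent curves. It is a fluid limit argument, in the spirit of \cite{dai,borkar}. Call a segment $x_s,\dots,x_t$ of \eqref{eq:update}, with any step-sizes and noise values, \emph{$(R,\epsilon)$-calm} if
\[
\eta_k\le\epsilon R\ \text{ for }s\le k<t,\qquad\text{and}\qquad \sum_{k=s}^{t-1}\eta_k\ind\{\|z_k\|>\epsilon R\}\le\epsilon R.
\]

\begin{lemma}\label{lm:fluid}
\begin{enumerate}
\item Let $\ell>\rho^+-1$ and $\zeta>0$. There is $\epsilon>0$ such that, for $R\ge1/\epsilon$, every $(R,\epsilon)$-calm segment with $\|x_s\|_\Psi\le(1+\epsilon)R$ and $|N_t-N_s-\ell R|\le\epsilon R$ has $V_t\le\zeta R$.
\item Let $0<\ell<\rho^--1$. There is $\epsilon>0$ such that, for each $R\ge1/\epsilon$, some $v_R$ with $\|v_R\|_\Psi\le1$ has the following property. Every $(R,\epsilon)$-calm segment with $\|x_s-Rv_R\|\le\epsilon R$ and $N_t-N_s\le\ell R$ has $\|x_t\|\ge\epsilon R$. If $d=1$, one can take $v_R=C$.
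\end{enumerate}
\end{lemma}

\begin{proof}
Consider a sequence of $(R_n,\epsilon_n)$-calm segments with $\epsilon_n\to0$ and $R_n\to\infty$. Suppose that $f_{R_n}\to F$, $x_s/R_n\to v$ and $(N_t-N_s)/R_n\to\tau_0<\infty$. We claim that, along a subsequence, $x_t/R_n\to y(\tau_0)$ for a descent curve $y$ of $F$ with $y(0)=v$.

Place $x_k/R_n$ at time $(N_k-N_s)/R_n$, interpolate linearly, and extend by a constant after the last point. These curves are $1$-Lipschitz for $\|\cdot\|_\Psi$, so a subsequence converges uniformly to some $y$. Fix $\iota\in(0,1)$. Summing the first inequality in \eqref{eq:smooth}, dividing by $R_n^2$, and using Lemma \ref{lm:psi}(1), we get
\[
f_{R_n}(x_t/R_n)-f_{R_n}(x_s/R_n)\le-(1-\iota)\sum_{k=s}^{t-1}\frac{\eta_k}{R_n}\big\|\nabla f_{R_n}(x_k/R_n)\big\|_*+o(1).
\]
To see that the error is $o(1)$, note that the gradients $\nabla f_{R_n}(x_k/R_n)=g_k/R_n$ are bounded. The steps with $\|z_k\|>\epsilon_nR_n$ have total weight at most $\epsilon_n$. The other steps have $(2\|z_k\|_*+M_\iota)/R_n=o(1)$, uniformly in $k$. Finally, $\sum_k\eta_k^2/R_n^2=\bigO(\epsilon_n)$.

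Letting $n\to\infty$ and then $\iota\to0$ gives $F(y(\tau_0))-F(v)\le-\int_0^{\tau_0}\|\nabla F(y)\|_*d\tau$. The Lipschitz property gives $\frac d{d\tau}F(y)\ge-\|\nabla F(y)\|_*$ almost everywhere. Hence equality holds almost everywhere on $[0,\tau_0]$. Continuing $y$ after $\tau_0$ by any descent curve proves the claim.

Suppose part 1 fails for every $\epsilon=1/n$. The claim, applied to a subsequence of counterexamples, gives a descent curve with $\|y(0)\|_\Psi\le1$ and $F(y(\ell))\ge\zeta^2$. This contradicts $\ell>\rho^+-1$.

Suppose part 2 fails for every $\epsilon=1/n$. Then there are $R_n\ge n$ at which every $v$ in the unit ball has a counterexample. Pass to a subsequence with $f_{R_n}\to F$. Since $\ell<\rho^--1$, there is $v$ in the unit ball from which all descent curves of $F$ have length greater than $\ell$. The counterexamples for this $v$ give a descent curve from $v$ with $y(\tau_0)=0$ and $\tau_0\le\ell$, a contradiction. If $d=1$, then $v=C$ serves for every $F$, so the same argument applies with $v_R$ fixed to $C$.
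\end{proof}

The next two lemmas construct the two failures described in the introduction. Both steer the iterates, as follows. By Lemma \ref{lm:psi}(1), for each $\iota\in(0,1)$ there is $M$ such that, for every Euclidean unit vector $u$,
\begin{equation}\label{eq:push}
\|g_k+z_k+Mu\|\le1\quad\Longrightarrow\quad\langle-\Psi_k,u\rangle\ge(1-\iota)\|u\|_*.
\end{equation}
We call the event on the left a \emph{push} in direction $u$. If $u$ is determined by $z_1,\dots,z_{k-1}$, a push has conditional probability at least $\exp(-\oG(L\|x_k\|+M))$.

\begin{lemma}[Late failure]\label{lm:late}
Let $\oG$ be finite, and let $n_t\le t$ be eventually non-decreasing, with $n_t\to\infty$. If $\Prob(X_t>\theta)\le e^{-n_t}$ for all large $t$, then the schedule is bounded and $N_{2t}-N_t=\bigO(t/n_t)$.
\end{lemma}

\begin{proof}
Fix a unit vector $u$, take $\iota=1/2$ in \eqref{eq:push}, and let $D=4\theta/\|u\|_*$. For large $t$, let $t'$ be the first index with $N_{t'}-N_t>D$. Consider the event that $\|x_t\|\le\theta$ and that steps $t,\dots,t'-1$ are pushes in direction $u$. On it $\langle x_{t'}-x_t,u\rangle>2\theta$, so $X_{t'}>\theta$. Moreover, $\|x_k\|\le\theta+C\sqrt dD$ for $t\le k<t'$. The event therefore has probability at least $\frac12e^{-A(t'-t)}$, for a constant $A>0$.

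It follows that $A(t'-t)+\log2\ge n_{t'}\ge n_t$. So, for all large $t$, any $\lfloor n_t/(2A)\rfloor$ consecutive steps with indices at least $t$ have total size at most $D$. Both claims follow.
\end{proof}

\begin{lemma}[Early failure]\label{lm:early}
Let $\oG$ be finite, let the schedule be bounded, and let $1<\rho<\rho^-$. There are $\epsilon,A>0$ such that, for all large $s$, there is an event $\calE_s$ with $\Prob(\calE_s)\ge\frac12\exp(-s\,\oG(AN_s))$, on which
\[
\|x_k\|\ge\epsilon N_s\quad\text{for all }k\ge s\text{ with }N_k\le\rho N_s.
\]
If $d=1$, these $x_k$ are positive on $\calE_s$, and $\E[(x_k)_-\mid\calE_s]\le A$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Put $R=N_s$, and take $\epsilon$ and $v=v_R$ from Lemma \ref{lm:fluid}(2), with $\ell=\rho-1$. Fix $\iota\in(0,1)$ with $\iota C\sqrt d\le\epsilon/2$. We steer towards $Rv$ by Blackwell's rule \cite{blackwell}. Let $e_k=(1-\iota)N_kv-x_k$. Let $\mathcal P$ be the event that every step $k<s$ is a push in direction $e_k/\|e_k\|$, or in a fixed direction if $e_k=0$. Since $\|x_k\|=\bigO(R)$ for $k\le s$, we have $\Prob(\mathcal P)\ge\exp(-s\oG(AR))$ for a constant $A$.

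We have $e_{k+1}=e_k+\eta_k((1-\iota)v+\Psi_k)$. On $\mathcal P$, \eqref{eq:push} and $\langle e_k,v\rangle\le\|e_k\|_*$ give $\langle e_k,(1-\iota)v+\Psi_k\rangle\le0$. Hence, as the schedule is bounded,
\begin{equation}\label{eq:track}
\|e_k\|^2\le\|x_1\|^2+4dC^2\sum_{i<k}\eta_i^2=\bigO(1+N_k),\qquad k\le s.
\end{equation}
In particular, $\|x_s-Rv\|\le\epsilon R$ for large $s$.

Let $t$ be the last index with $N_t\le\rho R$, and let $\mathcal C$ be the event that $x_s,\dots,x_t$ is $(R,\epsilon)$-calm. This event is independent of $\mathcal P$. The sum in the definition of calmness has mean at most $\rho R\,\Prob(\|z\|>\epsilon R)=o(R)$, so $\Prob(\mathcal C)\ge1/2$ for large $s$. Put $\calE_s=\mathcal P\cap\mathcal C$. Lemma \ref{lm:fluid}(2), applied to each $x_s,\dots,x_k$ with $k\le t$, proves the first claim.

Now let $d=1$, so that $v=C$. On $\calE_s$ we have $x_s>0$, and bounded steps cannot cross $(-\epsilon R,\epsilon R)$ for large $R$. This gives positivity. For the last claim it suffices to bound $\E[(x_k)_-\mid\mathcal P]$. For $k\le s$, \eqref{eq:track} gives $x_k\ge(1-\iota)CN_k-\bigO(\sqrt{1+N_k})\ge-\bigO(1)$.

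For $k\ge s$, let $U_k=e^{-\lambda x_k}$. By Lemma \ref{lm:psi}(2), there is $\gamma'\in(0,C]$ such that $\E_k\Psi_k\le-2\gamma'$ when $x_k\le-1$. Choose $\lambda>0$ with $\lambda C^2\sup_k\eta_k\le\gamma'$. Then
\[
\E_kU_{k+1}\le U_k\big(1+\lambda\eta_k\E_k\Psi_k+\lambda^2\eta_k^2C^2\big)\le(1-\lambda\gamma'\eta_k)U_k+\bigO(\eta_k),
\]
where we used $U_k\le e^\lambda$ when $x_k>-1$. Since $U_s\le1$ on $\mathcal P$, induction gives $\E[U_k\mid\mathcal P]=\bigO(1)$, uniformly in $s$ and $k\ge s$. Finally, $(x_k)_-\le U_k/\lambda$, and we enlarge $A$ if needed.
\end{proof}

The fourth lemma shows that, under \eqref{eq:schedule}, no large error is much more likely than an early failure. For this schedule, put
\[
K_t=t\eta_t=ae^{b\sqrt{\log t}},\qquad H_t=K_t/\sqrt{\log t},\qquad w=\sqrt{\log t}.
\]
The sequence $K_t$ increases, and $\eta_t$ eventually decreases to zero. Comparison with an integral gives $N_t\sim\frac2bwK_t$. For fixed $\beta>0$ and $s=\lfloor te^{-\beta w}\rfloor$, we have $\sqrt{\log s}=w-\beta/2+o(1)$. Therefore
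\begin{equation}\label{eq:ratio}
N_t/N_s\to e^{b\beta/2}.
\end{equation}

\begin{lemma}\label{lm:envelope}
Let \Lk{} hold, let the schedule be \eqref{eq:schedule}, and let $\beta>2\log\rho^+/b$. Then, for all large $t$,
\[
\Prob(V_t>H_t)\le\exp\big(-te^{-(\beta-\kappa b)w}\big).
\]
\end{lemma}

\begin{proof}
Choose $\beta'\in(2\log\rho^+/b,\beta)$, and write $e^{b\beta'/2}=1+\ell+\chi$ with $\ell>\rho^+-1$ and $\chi>0$. Let $s=\lfloor te^{-\beta'w}\rfloor$ and $R=N_s$, and let $m$ be the first index with $N_m\ge(1+\ell)R$. By \eqref{eq:ratio}, $(N_t-N_m)/R\to\chi$, and $H_t=o(R)$. Take $\epsilon$ from Lemma \ref{lm:fluid}(1) with $\zeta=\gamma_0\chi/4$, and put
\[
\epsilon_1=\min\Big\{\frac{\epsilon}{2(\ell+\chi)},\frac{\gamma_0}{4B},\frac1{4B}\Big\},\qquad h=\frac{H_t}{2M_1}.
\]
With $W_j$ and $S_j$ as in Lemma \ref{lm:far}, let $\calE$ be the event that
\[
W_j\le\epsilon_1(N_t-N_j+H_t)\qquad\text{for all }s\le j\le t.
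\]
For large $t$ we have $\epsilon_1G(h)\ge1$. Then \eqref{eq:chernoff}, with $\bar\eta=\eta_s$, gives $\Prob(\calE^c)\le t\exp(-\epsilon_1G(h)H_t/\eta_s)$. Here $H_t/\eta_s\ge s/w$, and \Lk{} gives $G(h)\ge e^{(\kappa b-o(1))w}$. Since $\beta'<\beta$, the probability of $\calE^c$ obeys the stated bound.

It remains to show that $V_t\le H_t$ on $\calE$. For large $t$ we have $h\le\epsilon R$ and $W_s\le\epsilon R$, so $x_s,\dots,x_m$ is $(R,\epsilon)$-calm. Also $\|x_s\|_\Psi\le\|x_1\|_\Psi+R\le(1+\epsilon)R$, whatever the noise before time $s$. Lemma \ref{lm:fluid}(1) now gives
\[
V_m\le\gamma_0\chi R/4\le\gamma_0(N_t-N_m)/2.
\]
By the choice of $\epsilon_1$, we have $S_j\le H_t/2-\gamma_0(N_t-N_j)/2$ for $m\le j\le t$. Both terms in the maximum in \eqref{eq:exit} are therefore at most $H_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:last}]
\emph{Part 1.} Suppose that $\Prob(X_t>\theta)\le e^{-n_t}$ for all large $t$, where $n_t=te^{-c\sqrt{\log t}}$ and $c>0$. By Lemma \ref{lm:late}, the schedule is bounded, and summing over dyadic blocks gives
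\begin{equation}\label{eq:Nupper}
\log N_t\le(c+o(1))\sqrt{\log t}.
\end{equation}
Fix $\beta>(1+\kappa)c$ and $1<\rho<\rho^-$, and take $A$ from Lemma \ref{lm:early}. Let $s_j=\lceil e^{\beta^2j^2/4}\rceil$, so that $\sqrt{\log s_j}=\beta j/2+o(1)$. By \Hk{} and \eqref{eq:Nupper},
\[
\log\oG(AN_{s_j})\le(\kappa c+o(1))\frac{\beta j}2,
\qquad\text{while}\qquad
\log\frac{n_{s_{j+1}}}{s_j}=(\beta-c+o(1))\frac{\beta j}2 .
\]
Since $\beta-c>\kappa c$, we get $\Prob(\calE_{s_j})>\Prob(X_{s_{j+1}}>\theta)$ for all large $j$. If $N_{s_{j+1}}\le\rho N_{s_j}$, then $\calE_{s_j}$ would imply $X_{s_{j+1}}>\theta$. Therefore $N_{s_{j+1}}>\rho N_{s_j}$ for all large $j$, and
\[
j\log\rho-\bigO(1)\le\log N_{s_j}\le(c+o(1))\beta j/2.
\]
Thus $c\beta\ge2\log\rho$. Letting $\beta\downarrow(1+\kappa)c$ and $\rho\uparrow\rho^-$ gives $(1+\kappa)c^2\ge2\log\rho^-$.

\emph{Part 2.} Fix $r>0$ and $\beta>2\log\rho^+/b$, and let $m=\lceil t/2\rceil$. For large $t$ we have $N_t-N_m\ge K_t/3$, and so $H_m\le\gamma(N_t-N_m)$. Lemmas \ref{lm:envelope} and \ref{lm:local} give
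\[
\Prob(V_t>2r)\le\exp\big(-me^{-(\beta-\kappa b)\sqrt{\log m}}\big)+t\exp\Big(-\frac{c_r}{a}\,me^{-b\sqrt{\log m}}\Big).
\]
Hence $\pi_\theta(X)\le\max\{b,\beta-\kappa b\}$ for all $\theta>0$. Let $\beta\downarrow2\log\rho^+/b$.
\end{proof}

Corollary \ref{cor} follows by combining the two parts.

\subsection{Proof of Theorem \ref{thm:avg}}

\begin{proof}[Proof of part 1]
Let $Y=\oX$, or let $Y=\hX$ and $d=1$. Suppose that $\Prob(Y_t>\theta)\le e^{-n_t}$ for all large $t$, where $n_t=te^{-c\sqrt{\log t}}$ and $c>0$. Fix $1<\rho<\rho'<\rho^-$, and put $\sigma=(1-\kappa)\log\rho$. Let $s_j$ be the first index with $N_{s_j}\ge\rho^j$, and let $u_j=\log s_j$. As the schedule is bounded, $N_{s_j}=\rho^j+\bigO(1)$. In particular, $N_{s_{j+1}}\le\rho'N_{s_j}$ for large $j$.

Call $j\ge2$ \emph{long} if $s_{j+1}-s_j\ge s_{j+1}/j^2$. If $j$ is not long, then $u_{j+1}-u_j\le2/j^2$. Since $u_j\to\infty$, infinitely many $j$ are long.

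Let $j$ be large and long, and put $t=\lfloor\rho^js_{j+1}/j^3\rfloor\ge s_{j+1}$. Apply Lemma \ref{lm:early} with $\rho'$ in place of $\rho$. On $\calE_{s_j}$,
\[
\sum_{k=s_j}^{s_{j+1}}\|x_k\|\ge\epsilon\rho^js_{j+1}/j^2\ge\epsilon jt,
\]
so $\oX_t\ge\epsilon j>\theta$. If $d=1$, the iterates in this sum are positive. By Markov's inequality, $\sum_{k\le t}(x_k)_-\le2At$ with probability at least $1/2$ given $\calE_{s_j}$, and then $\hX_t\ge\epsilon j-2A>\theta$. In both cases,
\[
e^{-n_t}\ge\tfrac14\exp\big(-s_j\oG(AN_{s_j})\big),\qquad\text{so}\qquad\log n_t\le u_j+\kappa j\log\rho+o(j).
\]
Now $\log t=u_{j+1}+j\log\rho+o(j)$, and $\sqrt{\log t}\le\sqrt{u_{j+1}}+o(j)$. Thus, for long $j$,
\begin{equation}\label{eq:riccati}
0\le u_{j+1}-u_j\le c\sqrt{u_{j+1}}-(\sigma+o(1))j .
\end{equation}

Let $q=\limsup_j\sqrt{u_j}/j$. Since infinitely many $j$ are long, \eqref{eq:riccati} gives $q\ge\sigma/c>0$. For all large $j$, long or not, we have $\sqrt{u_{j+1}}-\sqrt{u_j}\le c$, so $q<\infty$. As $cq-\sigma\ge0$, we conclude that
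\[
u_{j+1}-u_j\le(cq-\sigma+o(1))j
\]
for all large $j$. Summing gives $2q^2\le cq-\sigma$. Hence $c\ge2q+\sigma/q\ge\sqrt{8\sigma}$. Let $\rho\uparrow\rho^-$.
\end{proof}

\begin{proof}[Proof of part 2]
Fix $r>0$, $\beta>2\log\rho^+/b$ and $\iota>0$, with $\iota<\kappa$ if $\kappa>0$. Let $m=\lceil te^{-(b+\iota)w}\rceil$. Then $mN_t=o(t)$, so $\sum_{k<m}V_k=o(t)$ on every run.

Let $\calE$ be the event that $V_k\le H_k$ for all $m\le k\le t$. On this range $\sqrt{\log k}=w+\bigO(1)$, so Lemma \ref{lm:envelope} and a union bound give
\begin{equation}\label{eq:avg1}
\Prob(\calE^c)\le\exp\big(-te^{-((1-\kappa)b+\beta+\iota+o(1))w}\big).
\end{equation}
Divide the first inequality in \eqref{eq:smooth} by $\eta_k$ and sum by parts. Since $K_k$ increases, $1/\eta_k-1/\eta_{k-1}\le1/K_k$. On $\calE$ we obtain
\begin{equation}\label{eq:avg2}
\sum_{k=m}^t\langle g_k,\Psi_k\rangle\le\frac{V_m^2}{\eta_m}+\sum_{k=m+1}^t\frac{V_k^2}{K_k}+B^2N_{t+1}
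\le o(t)+\frac1{\sqrt{\log m}}\sum_{k=m}^tV_k,
\end{equation}
where we used $V_m^2/\eta_m\le mK_m=o(t)$.

Next, let $D_k=\gamma V_k-\langle g_k,\Psi_k\rangle$ and $\lambda=N_t^{\kappa-\iota-1}$. We claim that, for large $t$,
\begin{equation}\label{eq:mgf}
\E_ke^{\lambda D_k}\le e^{2\lambda\gamma r}\qquad\text{for all }k\le t.
\end{equation}
We have $|D_k|=\bigO(V_k)=\bigO(N_t)$. By \eqref{eq:meandrift}, $\E_kD_k\le\gamma r$ always, and $\E_kD_k\le-5\gamma V_k$ if $V_k\ge r$. Let $A\ge r$ be a large constant, and consider three cases.
\begin{enumerate}
\item $V_k\le A$. Hoeffding's lemma gives $\log\E_ke^{\lambda D_k}\le\lambda\gamma r+\bigO(\lambda^2A^2)$. This suffices, as $\lambda\to0$.
\item $V_k>A$ and $\kappa=0$. Hoeffding's lemma gives $\log\E_ke^{\lambda D_k}\le-5\gamma\lambda V_k+\bigO(\lambda^2V_k^2)$. This is negative, as $\lambda V_k=\bigO(N_t^{-\iota})$.
\item $V_k>A$ and $\kappa>0$. Let $Z=M_0(1+\|z_k\|)$. By \eqref{eq:pathdrift}, $(D_k)_+\le Z\,\ind\{Z>3\gamma_0A\}$. Combining this with $D_k=\bigO(N_t)$ gives $\lambda(D_k)_+\le M_2Z^{\kappa-\iota}$, for a constant $M_2$ independent of $A$ and $t$. Since $e^u\le1+u_+e^{u_+}$,
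\[
\E_ke^{\lambda D_k}\le1+\lambda\,\E\big[Ze^{M_2Z^{\kappa-\iota}}\ind\{Z>3\gamma_0A\}\big].
\]
By \Lk, the variable $Ze^{M_2Z^{\kappa-\iota}}$ is integrable. We can thus fix $A$ so that the last expectation is at most $\gamma r$.
\end{enumerate}
This proves \eqref{eq:mgf}. By Markov's inequality,
\begin{equation}\label{eq:avg3}
\Prob\Big(\sum_{k=m}^tD_k>3\gamma rt\Big)\le e^{-\lambda\gamma rt}=\exp\big(-te^{-((1-\kappa+\iota)b+o(1))w}\big).
\end{equation}
Outside the events in \eqref{eq:avg1} and \eqref{eq:avg3}, inequality \eqref{eq:avg2} gives $(\gamma-o(1))\sum_{k=m}^tV_k\le3\gamma rt+o(t)$. Then $\frac1t\sum_{k\le t}V_k\le4r$ for large $t$. Since $r$ is arbitrary, letting $\iota\downarrow0$ and $\beta\downarrow2\log\rho^+/b$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}

\begin{proof}
\emph{Part 1.} If $\oG$ is infinite somewhere, there is nothing to prove. Otherwise, let $\Prob(X_t>\theta)\le e^{-ct}$ for all large $t$, with $c\in(0,1]$. By Lemma \ref{lm:late}, the schedule is bounded and $N_{2t}-N_t=\bigO(1)$. Apply Lemma \ref{lm:early} with $\rho=3/2$, and put $t=\lceil s(1+\oG(AN_s))/c\rceil$. For large $s$ we have $\Prob(\calE_s)>e^{-ct}$, which forces $N_t>\frac32N_s$. Therefore
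\[
N_s/2<N_t-N_s=\bigO\big(1+\log(t/s)\big)=\bigO\big(\log\oG(AN_s)\big).
\]
The sequence $N_s$ tends to infinity with bounded increments, and $\oG$ is non-decreasing. The claim follows.

\emph{Part 2.} Let $G(r)\ge e^{\nu r}$ for all large $r$, and let $a\ge6M_1/(\gamma_0\nu)$. Choose $h_0\ge\max\{1,a,V_1/M_1\}$ so large that $h_j=h_0+j/\nu$ satisfies $\gamma_0G(h_j)/(12B)\ge3\cdot2^j$ for all $j\ge0$.

Given $t\ge2$, let $J=\lceil\log_2t\rceil$ and $t_j=\lceil t2^{-j}\rceil$, so that $t_0=t$ and $t_J=1$. For $0\le j<J$, the block $t_{j+1}\le k<t_j$ has $\lfloor t_j/2\rfloor$ steps, of total size between $a/3$ and $a$. Apply Lemma \ref{lm:far} to this block, with $h=h_j$ and $\bar\eta=a/t_{j+1}$. By \eqref{eq:chernoff}, the steps of the block with $\|z_k\|>h_j$ have total size at most $\gamma_0a/(12B)$, except with probability at most
\[
\exp\big(-t_{j+1}(3\cdot2^j-1)\big)\le e^{-t}.
\]
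If no block is exceptional, \eqref{eq:exit} gives
\[
V_{t_j}\le\max\big\{V_{t_{j+1}}-\gamma_0a/6,\ M_1h_j+\gamma_0a/6\big\},\qquad0\le j<J.
\]
Since $\gamma_0a/6\ge M_1/\nu$, downward induction on $j$ gives $V_{t_j}\le M_1h_j+\gamma_0a/6$. Thus $\Prob(V_t>A)\le te^{-t}$, where $A=M_1h_0+\gamma_0a/6$.

Now fix $r>0$, choose $Q$ with $\gamma a\log Q>A$, and let $m=\lceil t/Q\rceil$. Then $\gamma(N_t-N_m)>A$ for large $t$. Lemma \ref{lm:local} gives $\Prob(V_t>2r)\le me^{-m}+te^{-c_rm/a}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}

\begin{proof}
For parts 1 and 3, fix $r>0$ and let $m=\lceil\epsilon t\rceil$. We have $V_m\le V_1+BN_m$, and $N_m/(t\eta_t)\to\epsilon^{1-\delta}/(1-\delta)$. We can therefore fix $\epsilon\in(0,1/8)$ such that $V_m\le\gamma t\eta_t/8$ on every run, for large $t$.

\emph{Part 1.} Since $N_t-N_m\ge t\eta_t/2$, Lemma \ref{lm:local} gives $\Prob(V_t>2r)\le te^{-c_r/\eta_m}$. This is decay rate $t^\delta$. For a faster rate $n_t$, Lemma \ref{lm:late} applied to $\min\{cn_t,t\}$, with small $c>0$, would give $N_{2t}-N_t=o(t^{1-\delta})$. This is false.

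\emph{Part 2.} Let $1<\rho'<\rho<\rho^-$ and $s=\lceil t^{1/\rho'}\rceil$. Since $N_t\sim a\log t$, we have $N_t\le\rho N_s$ for large $t$. By Lemma \ref{lm:early} and \Hk, $\Prob(X_t>\theta)\ge\frac12\exp(-s(\log t)^{\kappa+1})$ for large $t$. Let $\rho'\uparrow\rho^-$.

\emph{Part 3.} Define $\phi$ by $\phi(0)=0$ and $\phi'(u)=\min\{1,(u-r)_+/r\}$. Then $0\le\phi(u)\le u$, and
\[
\phi(V_{k+1})-\phi(V_k)\le\eta_k\phi'(V_k)\xi_k+B^2\eta_k^2/(2r).
\]
Sum over $m\le k\le t$ and use \eqref{eq:xidrift}, to get
\[
2\gamma\eta_t\,\#\{m\le k\le t:V_k\ge2r\}\le V_m+o(t\eta_t)+\sum_{k=m}^t\eta_k\phi'(V_k)(\xi_k-\E_k\xi_k).
\]
The last sum is a martingale with increments at most $2B\eta_m=\bigO(\eta_t)$ in absolute value. By Azuma's inequality, it is at most $\gamma t\eta_t/4$ except with probability $e^{-ct}$, for some $c>0$. Outside this event, at most $t/4+m<t/2$ of the first $t$ iterates have $V_k\ge2r$. Every coordinate of $\widetilde x_t$ is then at most $2r\sqrt{2/\mu}$ in absolute value. Since $r$ is arbitrary, the claim follows.
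\end{proof}

\end{document}
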